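# An Exact Second-Order Cone Representation of a Class of Inverse QP Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inverse quadratic programming (IQP) problem asks for the convex quadratic objective, nearest to a given estimate in the Frobenius norm, for which an observed point $x^0\in\mathbb R^n$ is optimal. It is usually treated as a problem over the cone of $n\times n$ positive semidefinite matrices. We show that for $x^0\ne0$ this cone can be eliminated exactly. For every symmetric estimate, definite or not, the least cost of prescribing the product of the Hessian with $x^0$ has an explicit representation by $n$ three-dimensional second-order cones, and $n$ is the minimum. The same construction represents the sum of the $k$ largest eigenvalues of the matrix in the dual problem by at most $n-1$ cones. With two linearly independent observed points and $n\ge3$, the corresponding cost has no second-order cone representation. We also classify the spaces of matrix perturbations, spanning at least five dimensions together with the identity, on which the largest eigenvalue has second-order cone representations of size bounded independently of the base matrix. Up to multiples of the identity, they are subspaces of those arising from IQP.

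*Mathematics subject classification:* 90C20, 90C22, 90C25, 15A18.

*Key words:* Inverse optimization, Quadratic programming, Second-order cone representation, Arrowhead matrix, Secular equation.

## 1. Introduction

In inverse optimization a decision is observed, and the parameters of a model are corrected as little as possible so that the decision becomes optimal. The subject began with shortest paths [6] and soon reached linear programming [2]. Zhang and Zhang [17] studied the inverse of the quadratic program

$$\min\Big\{\tfrac12x^TGx+c^Tx \;\Big|\; Ax\ge b\Big\}$$

by an augmented Lagrangian method. Xiao and Zhang [16] then gave a quadratically convergent smoothing Newton method for the same problem.

Let $n\ge2$, let $x^0\neq0$ be feasible, and let $A_0\in\mathbb R^{p\times n}$ consist of the rows of $A$ that are active at $x^0$. Given a symmetric matrix $G^0$ and a vector $c^0$, the problem of [16, 17] can be written as

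$$\mathrm{IQP}(A,b)\qquad \min\Big\{\varphi(y)+\tfrac12\|c-c^0\|^2 \;\Big|\; c+y=A_0^Tu,\ u\ge0\Big\},\tag{1.1}$$

where

$$\varphi(y):=\min\Big\{\tfrac12\|G-G^0\|_F^2 \;\Big|\; G\succeq0,\ Gx^0=y\Big\}.\tag{1.2}$$

Its dual is

$$\mathrm{IQD}(A,b)\qquad \max\Big\{-\tfrac12\|z\|^2+c^{0T}z-\psi(z)+\tfrac12\|G^0\|_F^2 \;\Big|\; A_0z\le0\Big\},\tag{1.3}$$

where $\Pi_+$ is the projection onto the positive semidefinite cone and

$$\psi(z):=\tfrac12\|\Pi_+(\bar G(z))\|_F^2,\qquad \bar G(z):=G^0-\tfrac12\big(zx^{0T}+x^0z^T\big).$$

The solutions are related by $z^*=c^0-c^*$ and $G^*=\Pi_+(\bar G(z^*))$, see [16, Section 1].

Passing to the dual reduces the number of variables to $n$, but it keeps a semidefinite cone of order $n$ inside $\psi$. It is natural to ask whether that cone is needed. Fawzi [7] proved that the semidefinite cone of order three has no second-order cone (SOC) representation, and Averkov [3] proved that no semidefinite cone can be represented by smaller ones. A positive answer must therefore use the special form of $\bar G(z)$.

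The standard representations of eigenvalue sums and spectral functions use matrix inequalities of order at least $n$ [4, 14]. In a suitable basis $\bar G(z)$ is an arrowhead matrix, and its two extreme eigenvalues are known to be SOC representable [1, 11]. But $\psi$ involves all positive eigenvalues, and there may be any number of them. Scheiderer [15] proved, without a size bound, that compact convex semialgebraic sets with Nash-smooth, strictly positively curved boundary are SOC representable. This does not cover $\psi$, which has an unbounded epigraph and in general is not twice differentiable. We know of no earlier SOC representation of $\varphi$ or $\psi$ for general $G^0$, or of the intermediate eigenvalue sums.

In this paper we prove the following.

1. For every $G^0$, each of $\varphi$ and $\psi$ has an explicit representation by $n$ three-dimensional cones, and none with fewer (Theorem 3.2). This is also the number needed when the constraint $G\succeq0$ is deleted from (1.2).
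2. Every SOC representable symmetric convex function of the eigenvalues of $\bar G(z)$ is an SOC representable function of $z$. The sum of the $k$ largest eigenvalues needs at most $n-1$ cones (Theorem 3.3).
3. With $q<n$ linearly independent observed points, every representation of the analogue of $\varphi$ contains a matrix inequality of order greater than $q$ (Theorem 4.1).
4. Let $\mathcal V$ be a space of symmetric matrices with $\dim(\mathcal V+\mathbb RI)\ge5$. The largest eigenvalue has SOC representations of uniformly bounded size on the translates of $\mathcal V$ if and only if $\mathcal V\subseteq\{zx^T+xz^T+tI\mid z\in\mathbb R^n,\ t\in\mathbb R\}$ for some $x\ne 0$ (Theorem 4.2).

The construction splits the secular function of the arrowhead matrix into two factors. This is a Wiener–Hopf factorization, and equations of the resulting type are familiar from the Riccati equation of transport theory [10, 12]. The point here is that, when relaxed to inequalities, these equations become second-order cone constraints, and the relaxation is exact.

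Throughout, $\mathbb S^n$ is the space of symmetric matrices with inner product $X\bullet Y=\mathrm{Tr}(XY)$. The eigenvalues of $X$ are $\lambda_1(X)\ge\dots\ge\lambda_n(X)$, and $\Lambda_k(X)$ is the sum of the first $k$. A minimum over the empty set is $+\infty$.

Section 2 collects the tools. Section 3 gives the representations, Section 4 proves the converse results, and Section 5 contains an example.

## 2. Preliminary

**Definition 2.1.** *A representation of a convex set describes it as a linear image of the solution set of finitely many linear equations and linear matrix inequalities (LMIs). A linear inequality is an LMI of order one. An SOC representation is one whose LMIs have order at most two. A function is represented through its epigraph, and $\mathrm{soc}(f)$ is the least number of LMIs of order two in an SOC representation of $f$.*

An LMI of order two is a three-dimensional second-order cone constraint. Larger second-order cones can be built from these [4].

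For real numbers $d_l$, indexed by a finite set $J$, put

$$M(\alpha,w):=\begin{bmatrix}\alpha&w^T\\ w&\mathrm{diag}(d)\end{bmatrix},\qquad F(\zeta):=\zeta-\alpha-\sum_{l\in J}\frac{w_l^2}{\zeta-d_l}.$$

We call the data *regular* if the $d_l$ are distinct and no $w_l$ is zero. The following facts are classical [13].

**Lemma 2.1.** *The eigenvalues $\lambda_\nu$ of $M(\alpha,w)$ interlace the $d_l$, and $F(\zeta)=\prod_\nu(\zeta-\lambda_\nu)/\prod_l(\zeta-d_l)$. For regular data the interlacing is strict, $F'(\lambda_\nu)>0$, and no eigenvector has first component zero.*

The next lemma is one direction of the factorization theorem of Gouveia, Parrilo and Thomas [9].

**Lemma 2.2.** *Let $K\neq\emptyset$ be the image under a linear map $\pi$ of the set of points $\omega$ in an affine space that satisfy the LMIs $X_t(\omega)\succeq0$, $t=1,\dots,m$. If an affine function $f$ is nonnegative on $K$, there are $\eta\ge0$ and $Y_t\succeq0$ such that, for all feasible $\omega$,*

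$$f(\pi\omega)=\eta+\sum_tX_t(\omega)\bullet Y_t .$$

*Proof.* Let $\omega^\circ$ be a relative interior point of the feasible set. Then $\ker X_t(\omega^\circ)\subseteq\ker X_t(\omega)$ on the affine hull of that set. Restrict $\omega$ to this hull and compress each $X_t$ to the range of $X_t(\omega^\circ)$. The Slater condition now holds, and conic duality gives the claim. □

We draw two lower bounds from this lemma. We use standard facts on semialgebraic sets [5], namely selection, generic smoothness and dimension counting.

**Lemma 2.3.** *If $f$ is convex and $\mathrm{soc}(f)\le m$, then every nonempty open subset of $\mathrm{dom}\,f$ contains a ball on which $f$ is smooth and $\mathrm{rank}\,\nabla^2f\le m$.*

*Proof.* The function $f$ is semialgebraic, so it is smooth on a ball inside the given set. Apply Lemma 2.2 to the tangent inequality at $y$ and the point $(x,f(x))$. With semialgebraic selections we obtain

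$$f(x)-f(y)-\nabla f(y)^T(x-y)=\eta(y)+\sum_tX_t(x)\bullet Y_t(y).$$

After shrinking the ball, all these maps are smooth and have matrix values of constant rank.

Each term is nonnegative and vanishes for $x=y$. Hence a term vanishes identically unless it has order two and $X_t(x),Y_t(x)$ have rank one with orthogonal ranges. In that case it equals

$$\mathrm{Tr}X_t(x)\,\mathrm{Tr}Y_t(y)\,\sin^2\big(\vartheta_t(x)-\vartheta_t(y)\big),$$

where $\vartheta_t(x)$ is the angle of the range of $X_t(x)$. Its Hessian in $x$ at $x=y$ is a multiple of $\nabla\vartheta_t\nabla\vartheta_t^T$. There are at most $m$ such terms. □

The second bound is a limiting form of the argument of Fawzi [7] and Averkov [3]. The normalization in its proof is the one used for the semicontinuity of the positive semidefinite rank [8].

**Lemma 2.4.** *For all $q,m$ there is an $N$ for which the following is impossible. For $\tau=1,2,\dots$, a set $K_\tau$ is represented by at most $m$ LMIs of order at most $q$. It contains points $\xi^\tau_1,\dots,\xi_N^\tau$, and for each $q$-element set $T\subset\{1,\dots,N\}$ an affine function $f_T^\tau$ is nonnegative on it. The limits $\Delta_{T,\nu}=\lim_\tau f_T^\tau(\xi_\nu^\tau)$ are finite, and $\Delta_{T,\nu}=0$ if and only if $\nu\in T$.*

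*Proof.* By Lemma 2.2 and padding with zeros, $f_T^\tau(\xi^\tau_\nu)=\sum_{t=0}^mX_{t,\nu}\bullet Y_{t,T}$ with positive semidefinite factors of order $q$. Put $Z_t=\sum_\nu X_{t,\nu}$. Replace the factors by

$$(Z_t^\dagger)^{1/2}X_{t,\nu}(Z_t^\dagger)^{1/2}\quad\text{and}\quad Z_t^{1/2}Y_{t,T}Z_t^{1/2},$$

where $\dagger$ denotes the pseudoinverse. The inner products do not change. Now $X_{t,\nu}\preceq I$ and $\mathrm{Tr}\,Y_{t,T}\le\sum_\nu f_T^\tau(\xi_\nu^\tau)$. Passing to a subsequence gives a factorization of $\Delta$ of the same form.

Colour each $T$ by the ranks of the $m+1$ matrices $\sum_{\nu\in T}X_{t,\nu}$. For large $N$, Ramsey's theorem gives a set $W$ of $q+1$ indices whose $q$-element subsets all have the same colour. For each $t$, the ranges of $X_{t,\nu}$, $\nu\in W$, span a subspace of $\mathbb R^q$. Some $q$ of these ranges already span it, so any $q$ of them do.

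Let $T=W\setminus\{\nu\}$. Each $Y_{t,T}$ annihilates the ranges indexed by $T$, and hence the range of $X_{t,\nu}$. Thus $\Delta_{T,\nu}=0$, a contradiction. □

## 3. Second-Order Cone Representation

Let $J=J_+\cup J_-$ be a partition with $d_j>d_i$ for all $j\in J_+$ and $i\in J_-$. Either part may be empty. Put $k=|J_+|+1$. In this section $j$ always runs over $J_+$, $i$ over $J_-$, and $l$ over $J$.

For $r\in\mathbb R^J$ define the following affine functions of $(\alpha,r)$:

$$\beta=\alpha+\sum_ir_i,\qquad s_j=1+\sum_i\frac{r_i}{d_j-d_i},\qquad s_i=\beta-d_i-\sum_j\frac{r_j}{d_j-d_i}.\tag{3.1}$$

We consider the constraints

$$\begin{bmatrix}r_l&w_l\\ w_l&s_l\end{bmatrix}\succeq0,\qquad l\in J.\tag{3.2}$$

The first proposition produces a feasible point, and the second certifies that it is optimal.

**Proposition 3.1.** *For regular data there is an $\bar r$, with values $\bar\beta,\bar s$ in (3.1), such that $\bar r_l>0$, $\bar s_l>0$, $\bar r_l\bar s_l=w_l^2$, and*

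$$\sum_{\nu\le k}\lambda_\nu=\bar\beta+\sum_jd_j,\qquad \sum_{\nu\le k}\lambda_\nu^2=\bar\beta^2+2\sum_j\bar r_j+\sum_jd_j^2.\tag{3.3}$$

*Proof.* Write $F=F_+F_-$, and define $\bar\beta$ and $\bar r$ by the partial fraction expansions

$$F_+(\zeta):=\frac{\prod_{\nu\le k}(\zeta-\lambda_\nu)}{\prod_j(\zeta-d_j)}=\zeta-\bar\beta-\sum_j\frac{\bar r_j}{\zeta-d_j},$$

$$F_-(\zeta):=\frac{\prod_{\nu>k}(\zeta-\lambda_\nu)}{\prod_i(\zeta-d_i)}=1+\sum_i\frac{\bar r_i}{\zeta-d_i}.$$

Comparing constant terms at infinity in $F=F_+F_-$ gives $\bar\beta=\alpha+\sum_i\bar r_i$. Hence (3.1) reads

$$\bar s_j=F_-(d_j),\qquad \bar s_i=-F_+(d_i).$$

By strict interlacing, $d_j$ lies above all zeros and poles of $F_-$, and $d_i$ lies below all those of $F_+$. So every $\bar s_l$ is positive. Comparing residues at $d_l$ gives $w_l^2=\bar r_l\bar s_l$, whence $\bar r_l>0$.

Finally, $F_+$ is the secular function of the arrowhead matrix with corner $\bar\beta$, border $(\sqrt{\bar r_j})$ and diagonal $(d_j)$. That matrix has eigenvalues $\lambda_1,\dots,\lambda_k$. Its trace and Frobenius norm give (3.3). □

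**Proposition 3.2.** *Let the data be regular. Let $g(\zeta)=1$, or let $g(\zeta)=\zeta$ and assume $\lambda_k>0$. Put $\kappa=g'\in\{0,1\}$. Then every $r$ satisfying (3.2) satisfies*

$$g(\bar\beta)(\beta-\bar\beta)+\kappa\sum_j(r_j-\bar r_j)\ge0.\tag{3.4}$$

*Proof.* Split $g/F=H_++H_-$, where

$$H_+(\zeta)=\sum_{\nu\le k}\frac{g(\lambda_\nu)}{F'(\lambda_\nu)(\zeta-\lambda_\nu)},\qquad H_-(\zeta)=\kappa+\sum_{\nu>k}\frac{g(\lambda_\nu)}{F'(\lambda_\nu)(\zeta-\lambda_\nu)}.$$

Since $1/F$ vanishes at $d_l$, we may put $h_l:=-H_+(d_l)=H_-(d_l)$. The formula for $H_+$ shows that $h_i>0$ for $i\in J_-$.

The zeros of $F_\pm$ cancel the poles of $H_\pm$, and both products $H_\pm F_\pm$ are finite at infinity. Computing residues, we find, for some constant $\theta$,

$$H_+F_+=\theta+\sum_j\frac{h_j\bar r_j}{\zeta-d_j},\qquad H_-F_-=\kappa+\sum_i\frac{h_i\bar r_i}{\zeta-d_i}.$$

Evaluate the first identity at $d_i$ and the second at $d_j$:

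$$h_i\bar s_i+\sum_j\frac{h_j\bar r_j}{d_j-d_i}=\theta,\qquad h_j\bar s_j-\sum_i\frac{h_i\bar r_i}{d_j-d_i}=\kappa.\tag{3.5}$$

The second equation shows that $h_j\ge0$. Comparing constant terms at infinity in $g=(H_+F_+)F_-+(H_-F_-)F_+$ gives

$$g(\bar\beta)=\theta+\sum_ih_i\bar r_i.\tag{3.6}$$

Now consider the affine function of $r$

$$R(r):=\sum_lh_l\big(\bar s_lr_l+\bar r_ls_l-2w_l^2\big).$$

It vanishes at $\bar r$. By (3.1), (3.5) and (3.6), its coefficient of $r_j$ is $\kappa$ and its coefficient of $r_i$ is $g(\bar\beta)$. Thus $R(r)$ is the left side of (3.4). Under (3.2),

$$\bar s_lr_l+\bar r_ls_l\ge2\sqrt{\bar r_l\bar s_l\,r_ls_l}\ge2w_l^2,$$

so $R(r)\ge0$. □

**Theorem 3.1.** *For all $(\alpha,w)$, whether or not the data are regular,*

$$\Lambda_k(M(\alpha,w))=\sum_jd_j+\min\{\beta\mid r\text{ satisfies (3.2)}\}.\tag{3.7}$$

*If moreover $J_-\ne\emptyset$ and $\max_id_i=0$, then*

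$$\tfrac12\|\Pi_+(M(\alpha,w))\|_F^2=\tfrac12\sum_jd_j^2+\min\Big\{\tfrac12\beta^2+\sum_jr_j\;\Big|\;r\text{ satisfies (3.2)}\Big\}.\tag{3.8}$$

*Proof.* Suppose first that the data are regular. Then (3.7) follows from the two propositions with $g=1$. Under the additional hypothesis, $\lambda_1,\dots,\lambda_k$ are exactly the positive eigenvalues. So (3.8) follows with $g(\zeta)=\zeta$, because $\frac12\beta^2-\frac12\bar\beta^2\ge\bar\beta(\beta-\bar\beta)$.

In general, approximate $(d,w)$ by regular data, keeping $\max_id_i=0$ in the second case. The corresponding points $\bar r$ stay bounded. Indeed, $\sum_i\bar r_i=\bar\beta-\alpha$ is bounded by (3.3), and $\bar r_j\le w_j^2$ because $\bar s_j\ge1$. A limit point is feasible and has the claimed objective value.

Conversely, the triples $(\alpha,w,r)$ satisfying (3.2) form a convex set. It has a strictly feasible point: take $w=0$, all $r_l=1$, and $\alpha$ large. Hence every feasible triple is a limit of strictly feasible ones, and these stay feasible under small changes of $(d,w)$. The lower bound on the objective therefore passes from regular data to all data by continuity. □

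We now return to IQP. Choose an orthogonal matrix $P$ with first column $x^0/\|x^0\|$ such that

$$P^TG^0P=M(\alpha^0,w^0),\qquad d_1\ge\dots\ge d_{n-1}.$$

This requires one eigenvalue decomposition, that of the compression of $G^0$ to $(x^0)^\perp$. Introduce the coordinates

$$\begin{bmatrix}\alpha\\2w\end{bmatrix}=\begin{bmatrix}\alpha^0\\2w^0\end{bmatrix}-\|x^0\|P^Tz,\qquad \begin{bmatrix}\gamma\\ v\end{bmatrix}=\frac{P^Ty}{\|x^0\|}.\tag{3.9}$$

Then $P^T\bar G(z)P=M(\alpha,w)$. Add an index $0$ with $d_0=w_0=v_0=0$, and let

$$J_+=\{l\mid d_l>0\},\qquad J_-=\{l\mid d_l\le0\}.$$

For $\rho\in\mathbb R^J$ put

$$\Theta(y,\rho):=\tfrac12\Big(\gamma+\sum_i\rho_i\Big)^2+\sum_j\rho_j-\sum_id_i\rho_i-\alpha^0\gamma-2w^{0T}v+\tfrac12\|G^0\|_F^2-\tfrac12\sum_jd_j^2,$$

and consider the constraints

$$\begin{bmatrix}\rho_l&v_l\\ v_l&\sigma_l\end{bmatrix}\succeq0\quad(l\in J),\qquad \sigma_j=1+\sum_i\frac{\rho_i}{d_j-d_i},\qquad \sigma_i=\gamma-\sum_j\frac{\rho_j}{d_j-d_i}.\tag{3.10}$$

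In both (3.2) and (3.10), the block with index $0$ is just a pair of linear inequalities.

**Theorem 3.2.** *Let $x^0\ne0$ and let $G^0\in\mathbb S^n$ be arbitrary. Then $\psi(z)$ equals the right side of (3.8), and*

$$\varphi(y)=\min\{\Theta(y,\rho)\mid\rho\text{ satisfies (3.10)}\}.\tag{3.11}$$

*Moreover, $\mathrm{soc}(\varphi)=\mathrm{soc}(\psi)=n$. In particular, $\mathrm{IQP}(A,b)$ is equivalent to*

$$\min\Big\{\Theta(y,\rho)+\tfrac12\|c-c^0\|^2\;\Big|\;c+y=A_0^Tu,\ u\ge0,\ (3.10)\Big\},\tag{3.12}$$

*which has a convex quadratic objective, linear constraints and $n-1$ three-dimensional second-order cone constraints.*

*Proof.* The extra index only adds a zero eigenvalue, so Theorem 3.1 gives the formula for $\psi$.

The function $\varphi$ is proper, convex and closed, the last because the objective in (1.2) is coercive. Its conjugate satisfies

$$\varphi^*(-z)=\max_{G\succeq0}\Big\{\bar G(z)\bullet G-\tfrac12\|G\|_F^2\Big\}-\tfrac12\|G^0\|_F^2=\psi(z)-\tfrac12\|G^0\|_F^2.\tag{3.13}$$

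By (3.9), $-z^Ty=(\alpha-\alpha^0)\gamma+2(w-w^0)^Tv$. Biconjugation and (3.8) show that $\varphi(y)$ equals the sum of the last four terms of $\Theta$ and

$$\sup\Big\{\gamma\Big(\beta-\sum_ir_i\Big)+2v^Tw-\tfrac12\beta^2-\sum_jr_j\;\Big|\;(3.2)\Big\},$$

where the variables are now $(\beta,w,r)$.

This concave program is strictly feasible. So its value equals that of its Lagrangian dual, which is attained when finite. Attach to the $l$-th block the multiplier $\left[\begin{smallmatrix}\sigma_l&-v_l'\\-v_l'&\rho_l\end{smallmatrix}\right]\succeq0$. This adds $\sigma_lr_l+\rho_ls_l-2v_l'w_l$ to the objective. We may take $v_0'=0$, since $w_0=0$.

The Lagrangian is bounded above in $w$ exactly when $v'=v$. It is bounded above in $r$ exactly when $\sigma$ is given by (3.10). What remains is

$$\Big(\gamma+\sum_i\rho_i\Big)\beta-\tfrac12\beta^2+\sum_j\rho_j-\sum_id_i\rho_i .$$

Maximizing over $\beta$ proves (3.11), and hence (3.12).

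Each of (3.8) and (3.11) uses $n-1$ cones for the constraints and one more for the single square in the objective. For the lower bound, note that $\frac12\|G-G^0\|_F^2-\frac12\|Gx^0\|^2/\|x^0\|^2$ is convex in $G$. Thus $\varphi$ is strongly convex. Its domain contains the open half-space $\gamma>0$, so Lemma 2.3 gives $\mathrm{soc}(\varphi)\ge n$. Finally, $\nabla\varphi$ maps a ball on which $\varphi$ is smooth onto an open set on which $\nabla^2\varphi^*\succ0$. By (3.13) and Lemma 2.3, $\mathrm{soc}(\psi)\ge n$. □

If $G\succeq0$ is deleted from (1.2), then $\varphi$ becomes a strongly convex quadratic function of $n$ variables. By Lemma 2.3, such a function also needs exactly $n$ cones. In this count the semidefinite constraint costs nothing.

Since (3.11) does not involve $A$, $b$ or $c^0$, it can also be combined with other costs on $c$ and with nonpolyhedral feasible sets. The construction extends to other spectral functions as well.

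**Theorem 3.3.** *Let $x^0\ne0$ and $G^0\in\mathbb S^n$.*

(i) *For every $k$, the function $z\mapsto\Lambda_k(\bar G(z))$ is represented by $n-1$ LMIs of order two and one linear inequality. If $k<n$ and $d_1,\dots,d_{n-1}$ are distinct, then $n-1$ cones are necessary.*

(ii) *If $f$ is convex, permutation invariant and SOC representable on $\mathbb R^n$, then $z\mapsto f(\lambda(\bar G(z)))$ has an SOC representation with at most $\mathrm{soc}(f)+(n-1)^2$ cones.*

(iii) *For fixed $E\in\mathbb R^{n_1\times n_2}$ and $x\in\mathbb R^{n_1}$, the sum of the $k$ largest singular values of $E+xz^T$, and in particular its nuclear norm, is a function of $z$ representable with at most $n_1+n_2-1$ cones.*

*Proof.* (i) If $k\in\{1,n\}$ or $d_{k-1}>d_k$, apply (3.7) with $J_+=\{1,\dots,k-1\}$ and $J_-=\{k,\dots,n-1\}$. If $d_{k-1}=d_k$, interlacing gives $\Lambda_k=\Lambda_{k-1}+d_k$, and we use induction on $k$.

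For the lower bound take regular data. Let $\hat x$ and $\hat h$ be the coordinates of $x^0$ and of a direction $h$ in an orthonormal eigenbasis of $\bar G(z)$. By second-order eigenvalue perturbation, the Hessian form in the direction $h$ is

$$\frac12\sum_{\nu\le k<\mu}\frac{(\hat x_\nu\hat h_\mu+\hat x_\mu\hat h_\nu)^2}{\lambda_\nu-\lambda_\mu}.$$

No $\hat x_\nu$ is zero, by Lemma 2.1. So the kernel is given by $\hat h_\nu/\hat x_\nu=-\hat h_\mu/\hat x_\mu$ for $\nu\le k<\mu$, and it has dimension one. Lemma 2.3 applies.

(ii) We use the majorization argument of [4, Proposition 4.2.1]. One has $f(\lambda(X))\le t$ if and only if there are $\mu_1\ge\dots\ge\mu_n$ with

$$f(\mu)\le t,\qquad \mathrm{Tr}X=\sum_\nu\mu_\nu,\qquad \Lambda_k(X)\le\sum_{\nu\le k}\mu_\nu\quad(k<n).$$

Now apply (i) to each of the $n-1$ eigenvalue sums.

(iii) The case $x=0$ is trivial. Otherwise apply (i) to $\left[\begin{smallmatrix}0&E+xz^T\\E^T+zx^T&0\end{smallmatrix}\right]$, which has the form of $\bar G$ with $x^0=(x,0)$. □

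## 4. Limits of the Representation

Suppose that one Hessian must explain several observed solutions $x^1,\dots,x^q$. The function (1.2) is then replaced by

$$\varphi_q(y^1,\dots,y^q):=\min\Big\{\tfrac12\|G-G^0\|_F^2\;\Big|\;G\succeq0,\ Gx^l=y^l,\ l=1,\dots,q\Big\}.$$

**Theorem 4.1.** *Let $q<n$ and let $x^1,\dots,x^q$ be linearly independent. For every $G^0$, the function $\varphi_q$ has no representation by LMIs of order at most $q$. In particular, it is not SOC representable if $2\le q<n$.*

*Proof.* After an orthogonal change of basis and a linear change of variables, $\varphi_q$ is a function of the first $q$ columns of $G$. Suppose that it is represented by $m$ LMIs of order at most $q$, and take $N$ from Lemma 2.4. Put

$$C=\|G^0\|_F+\sum_{l=1}^qN^{2l},\qquad K_\tau=\big\{\varphi_q\le\tfrac12(\tau+C)^2\big\}.$$

Each $K_\tau$ is a section of the epigraph, so it is represented by the same number of LMIs.

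For $\nu=1,\dots,N$ let $g_\nu=(\nu,\nu^2,\dots,\nu^q,\sqrt\tau,0,\dots,0)^T$. Since $\|g_\nu g_\nu^T-G^0\|_F\le\tau+C$, the first $q$ columns of $g_\nu g_\nu^T$ form a point $\xi_\nu^\tau\in K_\tau$.

For a $q$-element set $T$, write $\prod_{\mu\in T}(1-\zeta/\mu)=1+\sum_{l=1}^q\chi_l\zeta^l$. Put $\chi=(\chi_1,\dots,\chi_q,\tau^{-1/2},0,\dots,0)^T$ and

$$f_T^\tau:=\chi^TG\chi+\frac{\tau+2C-G_{q+1,q+1}}{\tau}.$$

The entry $G_{q+1,q+1}$ cancels, so $f^\tau_T$ is an affine function of the first $q$ columns. It is nonnegative on $K_\tau$, because each point of $K_\tau$ has a completion $G\succeq0$ with $\|G\|_F\le\tau+2C$. Finally,

$$f_T^\tau(\xi_\nu^\tau)=\prod_{\mu\in T}(1-\nu/\mu)^2+\frac{2C}{\tau}.$$

Letting $\tau\to\infty$ contradicts Lemma 2.4. □

We do not know whether LMIs of order $q+1$ suffice when $2\le q\le n-2$.

Next we show that the perturbations in $\bar G(z)$ are essentially the only ones for which Theorem 3.3 (i) can hold. For $x\ne0$ put

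$$\mathcal A_x:=\{zx^T+xz^T+tI\mid z\in\mathbb R^n,\ t\in\mathbb R\}.$$

Every matrix in $\mathcal A_x$ satisfies $\lambda_2=\dots=\lambda_{n-1}$ when $n\ge3$. We write $\mathcal M_W$ for the space of compressions of the matrices in $\mathcal M$ to a subspace $W\subseteq\mathbb R^n$. Two algebraic propositions are needed.

**Proposition 4.1.** *Let $n\ge4$, and let $\mathcal M\subseteq\mathbb S^n$ be a subspace with $I\in\mathcal M$ and $\dim\mathcal M\ge5$. If $\lambda_2=\lambda_{n-1}$ on a nonempty open subset of $\mathcal M$, then $\mathcal M\subseteq\mathcal A_x$ for some $x$.*

*Proof.* On a ball in this subset, let $e(M)$ be the common value of $\lambda_2,\dots,\lambda_{n-1}$. Weyl's inequalities

$$\lambda_3(X+Y)\le\lambda_2(X)+\lambda_2(Y),\qquad \lambda_{n-2}(X+Y)\ge\lambda_{n-1}(X)+\lambda_{n-1}(Y)$$

show that $e$ is both convex and concave there. Being also homogeneous, it extends to a linear function on $\mathcal M$. The minors of order three of $M-e(M)I$ vanish on the ball, and hence on all of $\mathcal M$. So $\mathcal M=\mathcal M_0+\mathbb RI$, where $\mathcal M_0$ is a space of matrices of rank at most two and $\dim\mathcal M_0\ge4$.

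The space $\mathcal M_0$ contains a nonzero matrix of trace zero. After a congruence this matrix is $S\oplus0$ with $S=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. Write any element of $\mathcal M_0$ as $\left[\begin{smallmatrix}E&B^T\\B&R\end{smallmatrix}\right]$, where $B=(b_1,b_2)$. The rank condition gives

$$tR-t^2B(S+tE)^{-1}B^T=0$$

for small $t$. Hence $R=0$ and $b_1b_2^T+b_2b_1^T=0$, so $b_1=0$ or $b_2=0$.

A vector space is not a union of two proper subspaces. We may therefore assume that $b_2=0$ throughout $\mathcal M_0$. The minors of order three now give $E_{22}=0$ or $b_1=0$, and again one alternative holds throughout. The second would force $\dim\mathcal M_0\le3$. Thus all quadratic forms in $\mathcal M_0$ have a common linear factor, which is the assertion. □

**Proposition 4.2.** *Let $\mathcal M\subseteq\mathbb S^n$ be a subspace with $I\in\mathcal M$ and $\dim\mathcal M\ge5$. If $\dim\mathcal M_W\le4$ for every three-dimensional $W$, then $\mathcal M\subseteq\mathcal A_x$ for some $x$.*

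*Proof.* The hypotheses force $n\ge4$. Let $\mathcal N\subseteq\mathcal M$ be a five-dimensional subspace containing $I$. Let $r$ be the least dimension of a subspace $W$ for which the compression $\mathcal N\to\mathcal N_W$ is injective. Then $r\ge4$. Fix any such $W$ of dimension $r$.

By minimality, every hyperplane of $W$ is contained in the zero set of a nonzero quadratic form in $\mathcal N_W$. Such a form is a product of two linear forms, so it vanishes on at most two hyperplanes. The hyperplanes form a family of dimension $r-1$. Hence the semialgebraic cone $Z$ of nonzero products in $\mathcal N_W$ has dimension at least $r$.

The map $(M,t)\mapsto M+tI$ is injective on $Z\times\mathbb R$, because $t=\lambda_2(M+tI)$. Therefore $r+1\le5$. It follows that $r=4$ and that $Z+\mathbb RI$ has an interior point in $\mathcal N_W$. Since $\lambda_2=\lambda_3$ on $Z+\mathbb RI$, Proposition 4.1 shows that $\lambda_2=\lambda_3$ on all of $\mathcal N_W$.

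The four-dimensional subspaces on which compression is injective form a nonempty Zariski open subset of the Grassmannian, so they are dense. By continuity, every four-dimensional compression of every $M\in\mathcal N$ has equal middle eigenvalues. Compressing to the span of eigenvectors for $\lambda_1,\lambda_2,\lambda_{n-1},\lambda_n$ gives $\lambda_2(M)=\lambda_{n-1}(M)$.

Every $M\in\mathcal M$ lies in some such $\mathcal N$. So Proposition 4.1 applies to $\mathcal M$. □

**Theorem 4.2.** *Let $\mathcal V\subseteq\mathbb S^n$ be a subspace with $\dim(\mathcal V+\mathbb RI)\ge5$. The following are equivalent.*

(a) *$\mathcal V\subseteq\mathcal A_x$ for some $x\ne0$.*

(b) *For all $G\in\mathbb S^n$ and all $k$, the function $V\mapsto\Lambda_k(G+V)$ on $\mathcal V$ is represented by at most $n$ LMIs of order at most two.*

(c) *There is an $m$ such that, for all $G\in\mathbb S^n$, the function $V\mapsto\lambda_1(G+V)$ on $\mathcal V$ is represented by at most $m$ LMIs of order at most two.*

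*Proof.* Since $\Lambda_k(X+tI)=\Lambda_k(X)+kt$, Theorem 3.3 (i) shows that (a) implies (b). Clearly (b) implies (c).

Assume (c) and put $\mathcal M=\mathcal V+\mathbb RI$. For each $G$, the set $\{M\in\mathcal M\mid M\succeq G\}$ is the image of the epigraph in (c) under $(V,t)\mapsto tI-V$. So it is also represented by at most $m$ LMIs of order at most two.

By Proposition 4.2 it suffices to exclude $\dim\mathcal M_W\ge5$ for a three-dimensional $W$. Suppose that this occurs, and take $W$ to be spanned by the first three coordinate vectors. Then $\mathcal M_W$ contains a hyperplane $\{X\in\mathbb S^3\mid Q\bullet X=0\}$. We may assume that $\|Q\|_F=1$ and that $Q$ has a positive eigenvalue.

Take $N$ from Lemma 2.4 with $q=2$. Choose $g_1,\dots,g_N\in\mathbb R^3$, any three of them linearly independent, with $g_\nu^TQg_\nu=1$. There are then $M_\nu\in\mathcal M$ with compressions $g_\nu g_\nu^T-Q$. Put

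$$G_\tau=-\big((Q+\tau^{-1}I_3)\oplus R_\tau I_{n-3}\big),\qquad K_\tau=\{M\in\mathcal M\mid M\succeq G_\tau\}.$$

The leading block of $M_\nu-G_\tau$ is $g_\nu g_\nu^T+\tau^{-1}I_3\succ0$. Hence all $M_\nu$ lie in $K_\tau$ if the scalar $R_\tau$ is large enough.

For $T=\{\mu,\mu'\}$ let $\chi=(g_\mu\times g_{\mu'},0)\in\mathbb R^n$. The affine function $f_T^\tau(M)=\chi^T(M-G_\tau)\chi$ is nonnegative on $K_\tau$, and

$$f_T^\tau(M_\nu)\to\det(g_\mu,g_{\mu'},g_\nu)^2 .$$

This contradicts Lemma 2.4. □

The number five cannot be lowered. For $n\ge4$ let $\mathcal V=\mathbb S^2\oplus0$, so that $\dim(\mathcal V+\mathbb RI)=4$. Then (a) fails, since $\mathcal V$ contains $\mathrm{diag}(1,1,0,\dots,0)$. But (c) holds. After diagonalizing the trailing block of $G$, a Schur complement turns $\lambda_1(G+V)\le t$ into one LMI of order two, linear inequalities, and at most $n-2$ hyperbolic constraints.

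## 5. An Example

We illustrate (3.12) on an instance that can be checked by hand.

**Example 5.1.** *Let $x^0=(1,0,0)^T$, with the single active constraint $x_1\ge1$. Let $G^0=\mathrm{diag}(0,3,-3)$ and $c^0=(0,-16,-14)^T$.*

Here $P=I$, $y=(\gamma,v_1,v_2)^T$, $J_+=\{1\}$ and $J_-=\{0,2\}$. Problem (3.12) becomes

$$\begin{aligned}\min\quad&\tfrac92+\tfrac12(\gamma+\rho_0+\rho_2)^2+\rho_1+3\rho_2+\tfrac12\|c-c^0\|^2\\ \text{s.t.}\quad&c+y=(u,0,0)^T,\quad u\ge0,\quad\rho\ge0,\quad\rho_1\le3\gamma,\\ &v_1^2\le\rho_1\big(1+\rho_0/3+\rho_2/6\big),\qquad v_2^2\le\rho_2\big(\gamma-\rho_1/6\big).\end{aligned}$$

The point $y=(4,4,2)^T$, $(\rho_0,\rho_1,\rho_2)=(0,12,2)$, $u=4$, $c=(0,-4,-2)^T$ is feasible and has value $369/2$. For $z=c^0-c=(0,-12,-12)^T$ we obtain

$$\bar G(z)=\begin{bmatrix}0&6&6\\6&3&0\\6&0&-3\end{bmatrix},\qquad \Pi_+(\bar G(z))=\begin{bmatrix}4&4&2\\4&4&2\\2&2&1\end{bmatrix}.$$

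The eigenvalues of $\bar G(z)$ are $9,0,-9$. The point $z$ is feasible for (1.3), with value $-144+360-\frac{81}2+9=\frac{369}2$. Both points are therefore optimal, and the second matrix is $G^*$.

The results of this paper concern exact representations, and we have not run numerical experiments. The coefficients in (3.10) depend on eigenvalues, which are irrational in general, and they can be large when a positive $d_j$ is close to zero. How (3.12) compares in practice with the method of [16] remains to be tested.
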